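# Max-sum on coordination graphs: an exact condition for convergence under delays, and global optimality for generic utilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the max-sum algorithm on arbitrary factor graphs with finite action sets and finite utilities. Nisioti and Thomos proposed a spectral condition for its convergence. We show that their condition is not sufficient as stated, and replace it with one that is necessary and sufficient for uniform convergence over all initial messages and all bounded delays. When it holds, the fixed point is reached exactly in finite time. For rational utilities, deciding the condition is EXPTIME-complete in general, takes pseudo-polynomial time for binary actions, and takes strongly polynomial time for binary pairwise models. We also prove that convergence certifies the answer. If the standard linear relaxation has a unique optimum, which is the case outside finitely many hyperplanes, then uniform convergence from all initial messages under even one schedule implies that max-sum returns the globally optimal joint action.**

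***Index Terms*—Max-sum algorithm, coordination graphs, belief propagation, asynchronous iterations, linear programming**

## I. Introduction

In coordinated reinforcement learning, agents choose a joint action by maximizing a sum of local Q-tables. Sensors can attempt this without a central controller by running max-sum on the graph of their dependencies. When the graph has cycles, the messages may oscillate, and a fixed point may encode a poor action. The sensors therefore need a test, evaluated before coordination starts, that excludes both failures.

Nisioti and Thomos [1] propose such a test in their design of a medium access protocol. Their Theorem 6 asserts that max-sum converges at a linear rate to a unique fixed point, from all initial messages, whenever a certain matrix has spectral radius below one. It concerns parallel updates and gives only a sufficient condition. The step from convergence to an optimal action is supported in [1] by experiments and by the neighborhood optimality proved in [3]. Moreover, the theorem fails as stated, as we show in Section III-B.

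This paper gives an exact condition and proves the step from convergence to optimality. The factor graph is arbitrary unless we say otherwise. Our contributions are:

- a spectral condition that is necessary and sufficient for uniform convergence over all initial messages and bounded delays, and that implies exact termination. For rational utilities it is equivalent to the convergence of every run, and a finite computation decides it (Theorem 1);
- a proof that this decision problem is EXPTIME-complete, so that no polynomial-time test is exact on all graphs (Theorem 4);
- a cheaper test that is sufficient on all graphs and exact for binary and for supermodular models. It takes pseudo-polynomial time for integer utilities, and $O(m^3)$ operations for binary pairwise models with $m$ edges (Theorem 5);
- a proof that uniform convergence under a single schedule implies global optimality and exact termination, provided that the linear relaxation has a unique optimum (Theorem 7).

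For the parallel schedule alone, our condition is sufficient. We prove it necessary for that schedule only when the utilities are supermodular.

Section II reviews earlier work and Section III fixes the model. Section IV derives the condition, Section V studies its cost, and Section VI treats optimality. Section VII gives examples and Section VIII concludes.

## II. Related work

Mooij and Kappen [2] obtained spectral conditions for sum-product and sharpened them with intervals that account for local evidence. Tatikonda and Jordan [14] connected convergence with boundary conditions on the computation tree, and Elidan *et al.* [15] treated asynchronous updates of contractions. The contraction coefficients of [2] tend to one for interacting variables in the zero-temperature limit, which is the limit that gives max-sum.

Convergence theorems for max-sum on discrete models mostly require special structure. They cover single cycles [4], matchings [5], [6] and network flows [7]. The general criterion of Park and Shin [8] requires binary variables that each belong to at most two constraints, together with an exchange property. Several of these works allow hard constraints, whereas our utilities are finite. Zivan *et al.* study damping [16] and message delays [17]. We know of no earlier decidable necessary and sufficient condition for general factor graphs.

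For fixed points on arbitrary graphs, Weiss and Freeman [3] proved optimality with respect to changes on trees and single loops. Global guarantees are known for modified, convex algorithms [11], [12]. For ordinary max-sum, the closest results to Theorem 7 concern matchings [6], independent sets [9], and packing and covering problems [10]. They show that a fractional optimum of the relaxation obstructs convergence from zero messages, and they rely on an alternation between even and odd iterations. We assume convergence from all initial messages, but need no such structure. Werner [13] observed empirically that a double-loop algorithm finds a max-sum fixed point with the same maximizers as a dual method for the relaxation. Lemma 8 is a rigorous counterpart of that observation.

Several of our tools are borrowed. Nested product sets are standard for asynchronous iterations [18], and the use of delays to prove necessity goes back to Chazan and Miranker [19]. Reduction to extreme messages by multilinearity appears for sum-product in [20]. We also use difference bounds [21], Topkis's lattice argument [22], and the strategy iteration of Gawlitza and Seidl [23]. Our hardness proof is in the style of those for tree automata [24].

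## III. Problem description

### A. Coordination graphs and the max-sum algorithm

A factor graph has variable nodes (VNs) $i,j$ and check nodes (CNs) $I,J$, with nonempty neighborhoods $\mathcal N_i$ and $\mathcal N_I$. VN $i$ has an action set $\mathcal A_i$ with $2\le|\mathcal A_i|\le d$. CN $I$ has a real utility table $Q_I$ on $\mathcal A_I=\prod_{i\in\mathcal N_I}\mathcal A_i$. The agents seek a maximizer of $Q(a)=\sum_I Q_I(a_I)$. We put $W=\max_I(\max Q_I-\min Q_I)$.

Each of the $m$ edges $e=(I\to i)$ carries a message $\mu_e:\mathcal A_i\to\mathbb R$. Its inputs are the edges in
$$\partial e=\{(J\to j): j\in\mathcal N_I\setminus i,\ J\in\mathcal N_j\setminus I\}.$$
For $f=(J\to j)$ we write $x_f$ for $x_j$. The update is
$$F_e(\mu)(a)=\max_{x\in\mathcal A_I:\,x_i=a}\Big[Q_I(x)+\sum_{f\in\partial e}\mu_f(x_f)\Big].\tag{1}$$
The belief of VN $i$ is $\sum_{I\in\mathcal N_i}\mu_{I\to i}$, and the agent selects an action that maximizes it.

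Messages that differ by a constant are identified. We use the norms $\|v\|=\max v-\min v$ and $\|\mu\|=\max_e\|\mu_e\|$. From (1),
$$\|F_e(\mu)\|\le W,\qquad \|F_e(\mu)-F_e(\nu)\|\le\sum_{f\in\partial e}\|\mu_f-\nu_f\|.\tag{2}$$

A *schedule* with delay bound $B$ consists of delays $\tau_{ef}(t)\in\{1,\dots,B\}$. A *run* starts from arbitrary initial messages $\mu(t)$, $-B<t\le0$, and continues by
$$\mu_e(t)=F_e\big((\mu_f(t-\tau_{ef}(t)))_{f\in\partial e}\big),\qquad t\ge1.$$
The parallel schedule has $B=1$. The model also includes round-robin updates and messages that arrive out of order.

**Definition 1.** Max-sum *converges uniformly* under a given schedule if, for some $\mu^*$, $\|\mu(t)-\mu^*\|\to0$ uniformly in the initial messages. It is *robust* if there are $\mu^*$ and $\varepsilon_k\to0$ such that $\|\mu(t)-\mu^*\|\le\varepsilon_k$ for $t>kB$, for every $B$, every schedule with delay bound $B$, and all initial messages.

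Robustness implies uniform convergence under every schedule. A contraction, which is what [1] sets out to establish, gives uniform parallel convergence, because all messages are bounded after one step.

### B. The earlier spectral condition

The matrix in [1, Theorem 6] has entries $\bar A_{ef}=\exp(1+\max Q_I)$ for $f\in\partial e$, and zeros elsewhere. Subtracting a constant from every table makes its spectral radius arbitrarily small, but does not change the normalized messages.

For a counterexample, take three binary VNs joined in a triangle by pairwise CNs. Each CN has utility $-2$ if its two actions agree and $-3$ otherwise. Then $\bar A$ is $\exp(-1)$ times a permutation matrix, so $\rho(\bar A)<1$.

The update copies the difference $u$ between the two entries of a message to the next edge whenever $|u|\le1$. Hence there is a continuum of fixed points. Placing $u=1/2$ on one edge and $u=0$ on the others gives a parallel run of period three. These messages can be normalized into $(0,1)$, as [1] requires.

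## IV. Convergence analysis of the max-sum algorithm

### A. An exact condition

A useful contraction bound has to be taken over the messages that can still occur after several updates. Let $S_e^0$ be the set of all messages on edge $e$, and define
$$S_e^{k+1}=F_e\Big(\prod_{f\in\partial e}S_f^k\Big).$$
These sets are nonempty and nested, and they are bounded for $k\ge1$.

For integer utilities, define $Z_e^k$ by the same recursion, starting from the set $Z_e^0$ of integer-valued messages of norm at most $W$. By (2), these sets are also nested. Since $|Z_e^0|\le d(W+1)^{d-1}$, they reach their limits $Z_e^\infty$ within $L=md(W+1)^{d-1}$ steps. Rational utilities reduce to integer ones by scaling.

**Theorem 1.** *For real utilities, the following are equivalent.*

*(a) There are $k\ge1$ and a nonnegative matrix $A$ with $\rho(A)<1$ such that*
$$\|F_e(\mu)-F_e(\nu)\|\le\sum_f A_{ef}\|\mu_f-\nu_f\|\quad\text{for all }e\text{ and all }\mu,\nu\in\prod_f S_f^k.$$

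*(b) Max-sum is robust.*

*(c) For some $k$, every $S_e^k$ is a singleton. In that case the fixed point is unique, and every run equals it for $t>(k-1)B$.*

*For integer utilities, they are also equivalent to each of the following.*

*(d) Every run, under every schedule, converges.*

*(e) Every $Z_e^\infty$ is a singleton. In that case (c) holds with $k=L+1$.*

We first relate the sets $S_e^k$ to runs, and then reduce their study to finitely many extreme messages.

**Lemma 2.** *(i) Every run has $\mu_e(t)\in S_e^{k+1}$ for $t>kB$.*

*(ii) Every element of $S_e^{2k+1}$ equals $\mu_e(t)$ for some run with some delay bound $B$, at a time $t>kB$.*

*(iii) Suppose that finite nonempty sets $T_e$ satisfy $T_e\subseteq F_e(\prod_{f\in\partial e}T_f)$ for all $e$. Then some periodic run with $B=\max_e|T_e|$ takes every value of $T_e$ on each edge $e$.*

*Proof.* Part (i) follows by induction on $k$.

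For (ii), let $n=2k+1$. Working backwards from the given element, choose finite nonempty sets $T_f^l\subseteq S_f^l$, $0\le l\le n$, such that each member of a set at level $l+1$ is an update of members at level $l$. Let $N$ bound their sizes. On each edge $f$, list $T_f^l$, with repetitions if needed, during the times $(l-1)N<t\le lN$. This is the beginning of a run with $B=2N$. The given element occurs after time $(n-1)N=kB$.

For (iii), list each $T_e$ with period $B$. Every required input then occurs among the preceding $B$ times. □

Let $\Psi_e^k$ be the update of $e$ unrolled $k$ times, with a separate argument for every leaf of the resulting tree. Each leaf is a copy of some edge $f$. The set $S_e^{k+l}$ is the image of $\Psi_e^k$ when each such leaf ranges over $S_f^l$. We write $\mathbf 1_a$ for the indicator of action $a$.

**Lemma 3.** *Fix $\mu$ and $\varepsilon>0$. Suppose that $\Psi_e^k$ takes a single value when every leaf $f$ has the form $\mu_f+\varepsilon\mathbf 1_a$, with $a$ chosen separately at each leaf. Then it takes that value whenever every leaf $f$ is within distance $\varepsilon$ of $\mu_f$.*

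*Proof.* The update (1) commutes with pointwise maxima and with addition of constants in each input. Hence so does $\Psi_e^k$ in each leaf. If $\|z\|\le\varepsilon$, then
$$\mu_f+z=\max_a\,[\,z(a)-\varepsilon+\mu_f+\varepsilon\mathbf 1_a\,].$$
Expanding all leaves in this way expresses the output as a maximum of translates of one function. □

### B. Proof of Theorem 1

*(a)⇒(b).* Let $\Delta^l$ be the vector of diameters of the sets $S_e^l$. For $l\ge k$ we have $\Delta^{l+1}\le A\Delta^l$, so $\Delta^l\to0$. The closures of these nested sets shrink to a point $\mu^*$, and Lemma 2(i) gives robustness.

*(b)⇒(c).* By continuity, $\mu^*$ is a fixed point. By Lemma 2(ii),
$$r_k:=\max_e\sup_{v\in S_e^k}\|v-\mu_e^*\|\to0.$$
Let $X_e(a)$ be the set of maximizers in (1) at $\mu^*$. There is $r>0$ such that, for $\|z\|\le r$,
$$F_e(\mu^*+z)(a)=F_e(\mu^*)(a)+\max_{x\in X_e(a)}\sum_{f\in\partial e}z_f(x_f).\tag{3}$$
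Choose $k$ with $r_k\le r$, then $\varepsilon>0$ with $m^k\varepsilon\le r$, and finally $n\ge k$ with $r_n<\varepsilon$.

Evaluate $\Psi_e^n$ on leaves of the form $\mu_f^*+\varepsilon\mathbf 1_a$. All intermediate messages lie within $r$ of $\mu^*$. For the first $k$ levels this follows from (2), and at higher levels the messages belong to the sets $S_f^k$. Thus (3) applies throughout, and the output differs from $\mu_e^*$ by $\varepsilon$ times an integer-valued function, up to a constant. Its distance from $\mu_e^*$ is less than $\varepsilon$, so it equals $\mu_e^*$.

Lemma 3 extends this equality to all leaves in the sets $S_f^n$. Hence $S_e^{2n}=\{\mu_e^*\}$. The remaining assertions of (c) follow from nesting and Lemma 2(i).

*(c)⇒(a).* Take $A=0$.

Now let the utilities be integers. Clearly (c) implies (d). The sets $Z_e^\infty$ satisfy the hypothesis of Lemma 2(iii), so (d) implies (e).

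Finally, assume (e). The case $W=0$ is trivial. Otherwise, apply Lemma 3 to $\Psi_e^L$ with $\mu=0$ and $\varepsilon=W$. It shows that $\Psi_e^L$ is constant on leaves of norm at most $W$. These include the sets $S_f^1$, so $S_e^{L+1}$ is a singleton. □

The implication (a)⇒(b) remains valid for any continuous metrics on normalized messages, since such metrics are uniformly equivalent to the norm on the compact ball of radius $W$. Theorem 1 therefore also contains the edgewise contraction bounds obtained by changing coordinates, which is the approach of [1].

## V. Complexity reduction

### A. Motivation

For fixed $d$ and bounded CN degree, condition (e) can be checked in time polynomial in $m$ and $W$. It suffices to form the possible sums at each VN one message at a time. In general, exponential time is unavoidable.

**Theorem 4.** *For explicit rational tables, deciding whether max-sum is robust is EXPTIME-complete. Hardness holds with two CNs, four VNs and utilities in $\{0,-1\}$, the action set being part of the input.*

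*Proof.* Condition (e) gives membership in EXPTIME. For hardness we use the following tree problem. We are given an alphabet $\Sigma$, a set $\Gamma\subseteq\Sigma^3$, and a nondeterministic word automaton with transition function $\delta$ and a non-accepting initial state $q_0$. Is there an infinite binary tree, labeled by $\Sigma$, whose (parent, left, right) triples all lie in $\Gamma$ and in which no finite upward path spells an accepted word?

*Step 1: the tree problem is EXPTIME-hard.* Every EXPTIME language is decided by an alternating polynomial-space machine that halts on all branches [25]. For a given input, encode its configurations by $n$ bits. In each round of a game, one player chooses a bit $u$ and her opponent then chooses a bit $v$. A circuit performs a machine step, using $u$ at existential configurations and $v$ at universal ones. Accepting configurations repeat, and rejecting ones raise an alarm.

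Add a counter that restores the initial configuration every $2^n$ rounds. The input is accepted exactly when the first player can avoid the alarm forever from *some* state of the game.

Write a round as a sequence of letters (position, bit), listing the state, then $u$, then $v$, and then the gate values. Let $\Gamma$ require both children to occupy the next position, cyclically, and to carry different bits if that position belongs to $v$. Forbid a raised alarm, an incorrect gate value, and a state bit that differs from the corresponding output of the previous round. Each violation is specified by at most three letters at fixed distances within two rounds, so an automaton of polynomial size recognizes them all. A winning strategy unfolds into a valid tree. Conversely, a valid tree gives a winning strategy from the first complete state on any of its branches.

*Step 2: the factor graph.* Join CNs $s\in\{1,2\}$ to each of four VNs, and put $\bar s=3-s$. The actions are $\bot$ and the triples $(s,\sigma,q)$ consisting of a side, a letter and an automaton state. For each VN $i$, name the other three $l,r,c$. Let $Q_s$ be $0$ on the following tuples and $-1$ elsewhere:

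1. tuples with at least two entries $\bot$;
2. tuples with an entry $\bot$ and an entry that has side $s$ or an accepting state;
3. tuples for which, for some $i$,
$$x_i=(s,\sigma,q),\quad x_l=(\bar s,\sigma_l,q_l),\quad x_r=(\bar s,\sigma_r,q_r),\quad x_c=(\bar s,\sigma,q_c),$$
where $(\sigma,\sigma_l,\sigma_r)\in\Gamma$ and $q\in\{q_0\}\cup\delta(q_l,\sigma)\cup\delta(q_r,\sigma)$.

Here $W=1$, so we may identify a message in $Z_e^0$ with its nonempty set of maximizers. An update returns the actions that complete members of the three input sets to a tuple of utility zero. If there are none, it returns the full set.

Call an input to CN $s$ *clean* if it contains no $\bot$, no action of side $s$, and no accepting state. If some input is not clean, the output contains $\bot$. If all are clean, only rule 3 can apply, with $i$ as the output position. If all inputs contain $\bot$, the output is full. The full sets thus form a fixed point, and (e) fails exactly when some member of some $Z_e^\infty$ omits $\bot$.

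*Step 3: equivalence.* Suppose that a valid tree exists. For a node $w$ with letter $\sigma_w$, let $U_w$ consist of $q_0$ and the states reached by reading upward paths that end at $w$. Put $X_w^s=\{(s,\sigma_w,q):q\in U_w\}$. By rule 3, $X_w^s$ is the update of the side-$\bar s$ sets of the left child, the right child and $w$ itself. These sets therefore survive every step of the recursion for $Z^k$, and they omit $\bot$.

Conversely, a member of $Z_e^\infty$ that omits $\bot$ is an update of three clean members of the limit sets, and these again omit $\bot$. Unfold this relation along the inputs $l$ and $r$, obtaining a set $X_w$ at every node of a binary tree. Choose a letter occurring in the root set. Rule 3 then supplies letters for the children, recursively, with all triples in $\Gamma$.

The same rule shows that $X_w$ contains $q_0$ with the chosen letter $\sigma_w$. By induction on path length, it also contains, with that letter, every state reached along an upward path ending at $w$. All sets below the root are clean, so the subtree of its left child is valid.

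Thus robustness fails exactly when a valid tree exists. EXPTIME is closed under complementation, which completes the proof. □

### B. Difference-bound formulation

We now replace each set of messages by bounds on the differences between its entries. Order the actions as $\mathcal A_i=\{1,\dots,|\mathcal A_i|\}$. Put $D_e^1(a,b)=W|a-b|$ and $D^{k+1}=\Phi(D^k)$, where $\Phi_e(D)(a,a)=0$ and, for $a\ne b$,
$$\Phi_e(D)(a,b)=\max_{x:\,x_i=a}\ \min_{y:\,y_i=b}\Big[Q_I(x)-Q_I(y)+\sum_{f\in\partial e}D_f(x_f,y_f)\Big].\tag{4}$$
Taking $x$ to be a maximizer in (1) shows inductively that
$$v(a)-v(b)\le D_e^k(a,b)\qquad\text{for all }v\in S_e^k.\tag{5}$$
In particular, $D^k\ge-W$. Taking $y_j=x_j$ for $j\ne i$ gives $\Phi(D)\le W$ for every $D$ with zero diagonal. Since $\Phi$ is monotone and continuous, $D^k$ decreases to its greatest fixed point $D^\infty$. The test is
$$D_e^\infty(a,b)+D_e^\infty(b,a)=0\qquad\text{for all }e,a,b.\tag{6}$$

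**Definition 2.** A CN is *binary* if each of its VNs has two actions. It is *supermodular* if $Q_I(x\vee y)+Q_I(x\wedge y)\ge Q_I(x)+Q_I(y)$ for all $x,y$. It is *signed supermodular* if it becomes supermodular when the orders of some of its VNs are reversed. The reversals may depend on the CN.

**Theorem 5.** *(i) On every factor graph, (6) implies robustness. For integer utilities, $D^\infty=D^k$ at $k=2Wmd^2+2$, and (6) gives Theorem 1(c) with this $k$.*

*(ii) Suppose that every CN is binary or signed supermodular. If (6) fails, some periodic run with delays in $\{1,2\}$ does not converge. If all CNs are supermodular and (6) fails, there are two distinct fixed points.*

*(iii) If all CNs are binary and have degree at most two, then (6), and hence robustness, can be decided in $O(m^3)$ arithmetic operations and comparisons. For rational data, the algorithm is strongly polynomial.*

*Proof of (i) and (ii).* By (5), the diameter of $S_e^k$ is at most $\max_{a,b}[D_e^k(a,b)+D_e^k(b,a)]$. Under (6) the diameters tend to zero, which gives robustness as in Section IV-B. For integer data and $k\ge2$, the at most $md^2$ entries of $D^k$ are nonincreasing integers in $[-W,W]$. This proves (i).

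For (ii), write $v\preceq v'$ if $v'-v$ is nondecreasing. We show inductively that there are messages $\mu_e^{k,-}\preceq\mu_e^{k,+}$ with
$$D_e^k(a,b)=\begin{cases}\mu_e^{k,+}(a)-\mu_e^{k,+}(b),&a\ge b,\\ \mu_e^{k,-}(a)-\mu_e^{k,-}(b),&a\le b,\end{cases}\tag{7}$$
and that each $\mu_e^{k+1,\pm}$ is an update of inputs chosen from $\{\mu_f^{k,-},\mu_f^{k,+}\}$. For $k=1$, take $\mu_e^{1,\pm}(a)=\pm Wa$.

Let $M_f$ be the interval between $\mu_f^{k,-}$ and $\mu_f^{k,+}$ in the order $\preceq$. Its members obey the bounds $D_f^k$. For any $x$, the function $v_f=-D_f^k(x_f,\cdot)$ belongs to $M_f$, because each of its increments is an increment of one of the endpoints. With these inputs and $x_i=a$, the difference $F_e(v)(a)-F_e(v)(b)$ is at least the inner minimum in (4). Consequently,
$$D_e^{k+1}(a,b)=\max_{v\in\prod_f M_f}\big[F_e(v)(a)-F_e(v)(b)\big].\tag{8}$$

For a binary CN, the functions $v_f$ just used are endpoints of $M_f$. The outputs that attain (8) for $(a,b)=(2,1)$ and $(1,2)$ are the required $\mu_e^{k+1,+}$ and $\mu_e^{k+1,-}$.

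For a supermodular CN, $F_e$ preserves $\preceq$. To see this, let $v\preceq v'$ and $a>b$, and let $x$ and $y$ attain $F_e(v)(a)$ and $F_e(v')(b)$. Using $x\vee y$ and $x\wedge y$ as candidates gives
$$F_e(v')(a)+F_e(v)(b)\ge F_e(v)(a)+F_e(v')(b).$$
The upper and lower endpoints therefore give the greatest and least outputs, and (8) yields (7). Reversing the order of a VN merely interchanges its endpoints. This completes the induction.

By (7), the messages $\mu^{k,\pm}$ converge to limits $\mu^\pm$. One choice of endpoints recurs for infinitely many $k$, so the sets $T_e=\{\mu_e^-,\mu_e^+\}$ satisfy Lemma 2(iii). If (6) fails, some $T_e$ has two elements. If all CNs are supermodular, then $\mu^+$ and $\mu^-$ are themselves fixed points. □

### C. Solving the bounds

For a binary pairwise CN, the inner minimum in (4) has two candidates. The one with $y_j=x_j$ is a constant. Introduce a variable $w_r$ for each inner minimum. We obtain $N\le4m$ equations
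$$w_r=\min\{\kappa_r,g_r(w)\}.\tag{9}$$
Each $g_r$ is a constant plus a sum of maxima of variables, and is therefore monotone and convex. For a unary CN, take $g_r=\kappa_r$. The array $D^\infty$ is read off from the greatest real solution $w^*$ of (9).

For a set $K$ of indices, let $H_K(w)_r$ equal $g_r(w)$ if $r\in K$ and $\kappa_r$ otherwise. Define $w^K=H_K^N(-\infty,\dots,-\infty)$, the result of $N$ iterations.

**Lemma 6.** *Suppose that a real vector $v\ge w^*$ satisfies $H_K(v)<v$ in every coordinate. Then $w^K$ is the least fixed point of $H_K$, and $w^K\ge w^*$.*

*Proof.* Each coordinate of $H_K$ is a maximum of expressions consisting of a constant plus a sum of variables. Thus $H_K^n(w)_r$ is the maximum value of a tree of substitutions of depth at most $n$. Call a tree *closed* if no unsubstituted variable remains.

The *slack* of a substitution for index $r'$ is $v_{r'}$ minus the value of the substituted expression at $v$. All slacks are at least some $\sigma>0$. A closed tree with root $r$ has value $v_r$ minus its total slack. Cutting out the part between two occurrences of an index on a branch reduces this slack. Optimal closed trees therefore have depth at most $N$. Iteration from $-\infty$ counts only closed trees, so it is stationary after $N$ steps, at the least fixed point.

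Since $w^*\le H_K(w^*)$, we have $w^*\le H_K^n(w^*)$ for all $n$. At $w^*\le v$, a tree that is not closed has value at most $v_r-n\sigma$. For large $n$ the maximum is thus attained by a closed tree, which gives $w^*\le w^K$. □

*Proof of Theorem 5(iii).* Start with $K=\emptyset$. Repeatedly replace $K$ by
$$K'=K\cup\{r:g_r(w^K)<\kappa_r\}$$
until it no longer changes. We maintain $w^*\le w^K\le\kappa$, together with the existence of $v\ge w^K$ satisfying $H_K(v)<v$. Initially $w^K=\kappa$, and we take $v=\kappa+1$.

For the inductive step, let $v'=(1-\alpha)w^K+\alpha v$ with $\alpha>0$ small. Convexity gives $H_K(v')<v'$. Each newly added index satisfies $g_r(v')<\kappa_r\le v'_r$. Hence $H_{K'}(v')<v'$, and Lemma 6 gives $w^{K'}\ge w^*$. Also $H_{K'}(w^K)\le w^K$, so $w^{K'}\le w^K\le v'$.

At termination, $w^K$ solves (9) and dominates $w^*$, so the two are equal. There are at most $N+1$ stages, each with $N$ evaluations of $H_K$. An evaluation costs $O(m)$ operations, using prefix and suffix sums at every VN. All finite numbers that occur are integer combinations of the data with coefficients bounded by $m^{O(m)}$, so their lengths are polynomial. □

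## VI. Optimality analysis

### A. Convergence and the linear relaxation

The standard relaxation [11] is
$$\begin{aligned}\text{maximize}\quad&\sum_I\sum_x p_I(x)Q_I(x)\\ \text{subject to}\quad&p_I\ge0,\qquad\sum_xp_I(x)=1,\qquad\sum_{x:\,x_i=a}p_I(x)=p_i(a).\end{aligned}\tag{10}$$
Its integral points are the joint actions. Its optimum is unique unless two vertices have equal value, which confines the utilities to finitely many hyperplanes.

Let $R_I$ be the set of tuples $x$ with $p_I(x)>0$ in some optimal solution. Define $P_i\subseteq\mathcal A_i$ in the same way. For every $I\in\mathcal N_i$, the set $P_i$ is the projection of $R_I$.

**Theorem 7.** *Consider any factor graph with real utilities.*

*(i) If max-sum has exactly one fixed point, its belief at VN $i$ is maximized precisely on $P_i$. If these beliefs have no ties at their maxima, they select the unique maximizer of $Q$.*

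*(ii) Suppose that (10) has a unique optimum and that max-sum converges uniformly under one schedule. Then this optimum is integral, and the limiting beliefs select the unique maximizer $a^*$ of $Q$, without ties.*

*(iii) Under the hypotheses of (ii), there are $t_1$ and $\varepsilon>0$ with the following property. For all tables $Q'$ within $\varepsilon$ of $Q$ entrywise, every run under that schedule equals the unique fixed point for $Q'$ from time $t_1$ on. It selects $a^*$, which is also the unique maximizer of $Q'$.*

We first construct a fixed point from the relaxation. We then show that, when the optimum is unique and fractional, an arithmetic obstruction prevents this fixed point from being asymptotically stable.

**Lemma 8.** *Max-sum has a fixed point $\mu^\circ$ whose belief at each VN $i$ is maximized precisely on $P_i$.*

*Proof.* A linear program with a finite optimum has a strictly complementary pair of primal and dual optimal solutions [26]. For (10), this gives constants $c_I$ and functions $\lambda_{I\to i}$ with $\sum_{I\in\mathcal N_i}\lambda_{I\to i}=0$ such that
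$$\hat Q_I(x):=Q_I(x)-\sum_{i\in\mathcal N_I}\lambda_{I\to i}(x_i)-c_I$$
vanishes on $R_I$ and is negative elsewhere. Choose $\gamma>0$ with $\hat Q_I\le-\gamma$ off $R_I$ for every $I$, and put $\hat W=\max_{I,x}(-\hat Q_I(x))$.

The zero-sum condition gives, for $e=(I\to i)$,
$$\sum_{f\in\partial e}\lambda_f(x_f)=-\sum_{j\in\mathcal N_I\setminus i}\lambda_{I\to j}(x_j).\tag{11}$$
Hence subtracting $\lambda$ from the messages transforms runs for $Q$ into runs for $\hat Q$, with the same beliefs. For the rest of this section we work with $\hat Q$.

Let $\mathcal C$ be the set of message families with $\mu_{I\to i}\le0$ everywhere and $\mu_{I\to i}=0$ on $P_i$. The update (1) maps $\mathcal C$ into itself. Its outputs are at least $-\hat W$, and are at most $-\gamma$ off $P_i$. The update is monotone in the pointwise order, so its iterates from zero decrease to a fixed point $\mu^\circ\in\mathcal C$. This fixed point vanishes on $P_i$ and is at most $-\gamma$ elsewhere. □

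**Lemma 9.** *Suppose that (10) has a unique optimum $p$, and that $p$ is not integral. Put $r=\gamma/(2m)$. Under every schedule, there are runs starting arbitrarily close to $\mu^\circ$ that either leave the ball of radius $r$ around $\mu^\circ$ or fail to converge to $\mu^\circ$.*

*Proof.* Choose $I_0$ and $u$ with $0<p_{I_0}(u)<1$. Let $\theta_I(x)$ be $1$ for $(I,x)=(I_0,u)$ and $0$ otherwise.

Restrict the equality constraints of (10) to the variables $p_I(x)$ with $x\in R_I$ and the variables $p_i(a)$. The resulting matrix has full column rank. Indeed, small multiples of a kernel vector could be added to $p$ while preserving feasibility and, by complementary slackness, optimality.

Every linear functional of these variables is therefore a combination of the rows. In particular, there are constants $\beta_I$ and functions $\eta_{I\to i}$ such that
$$\sum_{I\in\mathcal N_i}\eta_{I\to i}=0,\qquad\theta_I(x)=\beta_I+\sum_{i\in\mathcal N_I}\eta_{I\to i}(x_i)\quad(x\in R_I).\tag{12}$$
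Averaging with respect to $p$ gives $\sum_I\beta_I=p_{I_0}(u)\notin\mathbb Z$.

We claim that some edge $e_0=(I\to i)$ and some $a_0,b_0\in P_i$ satisfy
$$\eta_{e_0}(a_0)-\eta_{e_0}(b_0)\notin\mathbb Z.\tag{13}$$
Otherwise, fix one action $\bar a_i\in P_i$ for each VN. Then (12) gives $\beta_I\equiv-\sum_{i\in\mathcal N_I}\eta_{I\to i}(\bar a_i)\pmod1$. Summing over $I$ gives $\sum_I\beta_I\in\mathbb Z$, a contradiction.

Take all initial messages equal to $\mu^\circ-\varepsilon\eta$, with $\varepsilon>0$ arbitrarily small, and suppose that the run stays within $r$ of $\mu^\circ$. We show that at every time and on every edge $e=(I\to i)$,
$$\mu_e(t)/\varepsilon+\eta_e\ \text{ is integer-valued on }P_i,\text{ up to an additive constant}.\tag{14}$$
This holds initially, because $\mu_e^\circ$ vanishes on $P_i$.

For the inductive step, write the inputs of an update as $\mu_f=\mu_f^\circ+z_f$ with $0\le z_f\le r$, and let $a\in P_i$. In (1), a tuple in $R_I$ has value at least zero, while any other tuple has value at most $-\gamma+mr<0$. Thus only tuples in $R_I$ matter.

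Identity (11) holds for $\eta$ as well. Together with (12) and the inductive hypothesis, it shows that for $x\in R_I$ with $x_i=a$,
$$\frac1\varepsilon\sum_{f\in\partial e}\mu_f(x_f)\ \in\ \mathbb Z+c+\theta_I(x)-\beta_I-\eta_e(a),$$
where $c$ depends on neither $x$ nor $a$. Since $\theta_I(x)$ is an integer and $\hat Q_I(x)=0$, taking the maximum proves (14).

By (13) and (14), the difference $\mu_{e_0}(t)(a_0)-\mu_{e_0}(t)(b_0)$ stays bounded away from zero. At $\mu^\circ$ this difference is zero, so the run does not converge to $\mu^\circ$. □

### B. Proof of Theorem 7

*(i)* The only fixed point is $\mu^\circ$. If every $P_i$ is a singleton, the only optimum of (10) is the corresponding joint action. Every joint action is feasible in (10), so this one is the unique maximizer of $Q$.

*(ii)* Every fixed point gives a constant run. Hence $\mu^\circ$ is the only fixed point, and it is the common limit of all runs. By uniformity, there is $t_0$ after which every run stays within $r$ of $\mu^\circ$. By (2), a run that starts within $rm^{-t_0}$ of $\mu^\circ$ also stays within $r$ up to time $t_0$. All runs starting close enough to $\mu^\circ$ therefore stay in the ball and converge to $\mu^\circ$. Lemma 9 forces the optimum to be integral, and (i) applies.

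*(iii)* Now $P_i=\{a_i^*\}$ and $R_I=\{a_I^*\}$. Transform $Q'$ with the same $\lambda$, choosing the constants so that $\hat Q'_I(a_I^*)=0$. For $\varepsilon\le\gamma/4$, all other entries of $\hat Q'_I$ lie in $[-\hat W-\gamma/2,-\gamma/2]$. Thus $a^*$ uniquely maximizes $Q'$. As in Lemma 8, the update $F'$ for $\hat Q'$ preserves $\mathcal C$ and has a fixed point there that selects $a^*$.

Up to normalization, $\mathcal C$ contains the ball of radius $\gamma$ around $\mu^\circ$. Choose $t_0\ge1$ such that all runs for $\hat Q$ are within $\gamma/2$ of $\mu^\circ$ from time $t_0$ on. Changing the tables alters each update by $O(\varepsilon)$, uniformly in its inputs. By (2), for small $\varepsilon$ every run for $\hat Q'$ therefore lies in $\mathcal C$ at times $t_0,\dots,t_0+B-1$, and hence forever after.

Say that $\mu,\nu\in\mathcal C$ *agree above $-s$* if $\max(\mu,-s)=\max(\nu,-s)$ entrywise. This always holds for $s=0$. If it holds for some $s\ge0$, then $F'(\mu)$ and $F'(\nu)$ agree above $-s-\gamma/2$. Indeed, both vanish at $a_i^*$. For $a\ne a_i^*$, a candidate in (1) with value above $-s-\gamma/2$ has utility at most $-\gamma/2$. It therefore uses only message entries above $-s$, and has the same value for $\mu$ and $\nu$.

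It follows that every run agrees with the fixed point above $-l\gamma/2$ from time $t_0+lB$ on. Updates of messages in $\mathcal C$ are at least $-\hat W-\gamma/2$. The agreement is thus complete once $l\ge2\hat W/\gamma+1$. □

Part (iii) is the form needed in learning. If the Q-tables for a given history converge to tables that satisfy the hypotheses of (ii), then max-sum eventually solves each coordination problem for that history exactly, in a fixed number of steps.

## VII. Examples

### A. A sharp threshold on regular graphs

Take any regular graph of degree $\Delta\ge3$, with actions $\{0,1\}$. Each pair of neighbors loses one unit when its actions differ, and each agent gains $h>0$ for action $1$. The differences $u=\mu(1)-\mu(0)$ of the pairwise messages obey
$$u'=\max\Big\{-1,\min\Big\{1,\ h+\sum_{l=1}^{\Delta-1}u_l\Big\}\Big\}.$$
The upper bound on these differences stays at $1$. If $h>\Delta-2$, the lower bound rises by at least $h-\Delta+2$ per step until it reaches $1$. If $h\le\Delta-2$, it stays at $-1$. Hence max-sum is robust exactly when $h>\Delta-2$, whereas action $1$ is strictly dominant only when $h>\Delta$.

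For $0<h\le\Delta-2$, the relaxation has the unique optimum in which all agents choose $1$. Nevertheless, $u=-1$ is a fixed point that selects action $0$ everywhere. Thus integrality does not imply robustness, and convergence from one initialization does not imply optimality.

### B. The uniqueness hypothesis is needed

Take a triangle with three actions per VN. Two CNs penalize disagreement by one unit, and the third penalizes agreement by one unit. Represent messages by sets, as in Theorem 4. The first two CNs transmit a set unchanged. The third maps a singleton to its complement and any larger set to the full set.

Every message is therefore constant after two passages around the triangle, and max-sum is robust. However, the relaxation has value $0$, while every joint action has value at most $-1$. The relaxation has several optima here, so the uniqueness hypothesis in Theorem 7(ii) cannot be dropped.

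## VIII. Conclusions and Future Work

We characterized uniform convergence of max-sum under arbitrary initial messages and bounded delays, and showed that such convergence is always exact termination. For rational utilities, deciding it is EXPTIME-complete in general and strongly polynomial for binary pairwise models. When the linear relaxation has a unique optimum, uniform convergence under even one schedule certifies the globally optimal joint action.

Two questions remain. We do not know whether the exact test for binary CNs of higher degree can be made polynomial in the bit length of the utilities. We also do not know whether uniformity can be removed from Theorem 7(ii). Part (i) removes it whenever the limiting beliefs have no ties.
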